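# The Price of Recovering from Negative Transfer in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transferred action-values can spare an optimistic learner most of its exploration. If they are too low, however, the learner may remain suboptimal forever. We determine the cost of removing this loss while keeping the benefit, when nothing is known about the quality of the transferred values. Our algorithm retains the known guarantee for weak admissible heuristics, makes no mistakes when the values are exact, and has finite sample complexity of exploration on every target task. If the values conceal an amount $B$ of return, its sample complexity with $N$ states and $K$ actions is $NK\,\Phi(B/\epsilon)$, up to logarithms and factors polynomial in the horizon and $1/\epsilon$. The function $\Phi$ is explicit. It grows exponentially at first and quasi-polynomially later. We prove that $\Phi$ is optimal, including the constant in its exponent, among algorithms that profit from exact knowledge. Finally, an algorithm that is PAC-MDP on every target can be forced to pay the cost of learning from scratch, up to logarithms, even when the target equals a fully known source.

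**Keywords:** Reinforcement Learning, Negative Transfer, Weak Admissible Heuristics, Sample Complexity

## 1. Introduction

Knowledge from a source task can make reinforcement learning (RL) faster in a target task, and it can also do harm. Guarding against such negative transfer is a central problem of transfer learning [Taylor and Stone, 2009]. Mann and Choe [2012] quantified both effects. They initialized Delayed Q-learning (DQL) [Strehl et al., 2006] with an $\alpha$-weak admissible heuristic and showed that it never explores pairs with low transferred values, at an optimality loss of at most $\alpha/(1-\gamma)$. They named the permanence of this loss as the main limitation of their method. They also noted that a good intertask mapping cannot in general be found without solving both tasks. A remedy should therefore work without any bound on $\alpha$.

Later work has mostly avoided the loss through assumptions about the tasks or the heuristic [Brunskill and Li, 2013; Abel et al., 2018; Lecarpentier et al., 2021; Gupta et al., 2022]. The closest exception is Golowich and Moitra [2022], whose episodic regret is sublinear for arbitrary predicted action-values. Their robust algorithm pays a term growing with the number of state-action pairs even when the predictions are exact. Such trade-offs are unavoidable for regret [Lattimore, 2015]. Limits on transfer are also known for learners that must stop and output a policy [Qu et al., 2024].

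These limits do not settle the question for the sample complexity of exploration. Under that criterion the learner never stops, and a randomized policy can explore a little while staying near-optimal. Conservative exploration makes use of similar slack. Li et al. [2023] mix a safe policy with an optimistic one, but constrain only the value at the start of each episode. Xu et al. [2023] assume that every policy reaches every state and that single exploratory steps are harmless. We have no safe policy, no resets and no mixing assumption, and the learner is judged at every timestep. We prove three results:

1. **Recovery is always possible.** One algorithm keeps the guarantee of Mann and Choe for every $\alpha$ and also becomes $\epsilon$-optimal, whatever values were transferred.
2. **Its price is determined.** The upper and lower bounds contain the same superpolynomial factor $\Phi$. For $\alpha\ll\epsilon$, this factor is $\exp\big((1+o(1))\frac{\alpha}{\epsilon(1-\gamma)}\big)$.
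3. **Polynomial recovery rules out guaranteed positive transfer.** In the worst case, complete and correct knowledge of the target saves only logarithmic factors for an algorithm that is PAC-MDP on all targets.

Section 2 fixes the setting. Section 3 defines the deficit of transferred values and the function $\Phi$. Section 4 presents the algorithm, and Section 5 the lower bounds. Sections 6 and 7 discuss the results and conclude. The longer proofs are in the Appendix.

## 2. Background

The target task is a Markov decision process (MDP) $M=\langle S,A,T,R,\gamma\rangle$ with $N$ states, $K$ actions, rewards in $[0,1]$ and $\gamma\in(0,1)$. We write
$$H=\frac1{1-\gamma},\qquad \kappa=\ln\frac1\gamma,\qquad (\mathcal Tv)(s,a)=R(s,a)+\gamma\sum_{s'}T(s'|s,a)v(s').$$
The optimal values are $V^*$ and $Q^*=\mathcal TV^*$. Note that $1/H\le\kappa\le 1/(H-1)$.

A possibly randomized algorithm $\mathcal A$ follows one infinite trajectory. Let $\mathcal F_t$ contain everything that has happened up to its arrival in $s_t$, including its earlier coin tosses. Its value at time $t$ is
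$$V^{\mathcal A_t}(s_t)=E\Big[\sum_{k\ge0}\gamma^kr_{t+k}\,\Big|\,\mathcal F_t\Big].$$
Timestep $t$ is a *mistake* if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$. The *sample complexity of exploration* bounds the number of mistakes with probability $1-\delta$ [Kakade, 2003]. An algorithm is PAC-MDP if this bound is polynomial in $N$, $K$, $H$, $1/\epsilon$ and $1/\delta$.

The transferred action-values form a function $W:S\times A\to[0,H]$, obtained for example through an intertask mapping. Mann and Choe [2012] call $W$ an *$\alpha$-weak admissible heuristic* if every state $s$ has an action $\tilde a$ with
$$V^*(s)-\alpha\le Q^*(s,\tilde a)\le W(s,\tilde a).$$
Their Theorem 2 states that DQL initialized with such a $W$ is, with probability $1-\delta$, $(\epsilon+\alpha H)$-optimal on all but
$$\tilde O\big((NK-X)H^8/\epsilon^4\big)\tag{1}$$
timesteps. Here $X$ counts the pairs with $W(s,a)<V^*(s)-\alpha-\alpha H$.

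## 3. The Deficit of Transferred Action-values

A learner that trusts $W$ only ever lowers its estimates. The following definition describes how far they can fall. It makes no assumption on $W$.

**Definition 1** *Let $V_W$ be the unique fixed point of the contraction*
$$V_W(s)=\max_a\min\{W(s,a),(\mathcal TV_W)(s,a)\}.$$
*The **deficit** of $W$ is $B=\max_s\,(V^*(s)-V_W(s))$. The **misleading pairs** are those with $W(s,a)\ge V_W(s)$ and $W(s,a)>(\mathcal TV_W)(s,a)$. Their number is $d$.*

Always $0\le V_W\le V^*$. If $W=Q^*$, then $B=d=0$. The misleading pairs play the role of the fooling set of Golowich and Moitra [2022].

**Lemma 1** *If $W$ is an $\alpha$-weak admissible heuristic, then $B\le\alpha H$ and $d\le NK-X$.*

**Proof** We have $W(s,\tilde a)\ge Q^*(s,\tilde a)\ge\mathcal TV_W(s,\tilde a)$. Hence
$$V_W(s)\ge\mathcal TV_W(s,\tilde a)\ge Q^*(s,\tilde a)-\gamma B\ge V^*(s)-\alpha-\gamma B,$$
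which gives $B\le\alpha H$. A misleading pair has $W(s,a)\ge V^*(s)-\alpha H$, so $X$ does not count it. ■

Recovery will be expensive when the concealed return lies behind many costly steps. Suppose that the step taken $j$ steps before reaching it costs $c_j\epsilon$. The detour is worthwhile only if $\sum_j\gamma^{-j}c_j\le B/\epsilon$. We will see that a learner who must stay $\epsilon$-optimal in case nothing is concealed completes the detour with probability about $\prod_j(1+c_j)^{-1}$. The worst costs lead to the following function.

**Definition 2** *For $x\ge0$, let $u(x)\ge0$ solve $(u-1)e^u+1=\kappa x$. The **recovery price** is*
$$\Phi(x)=\exp\Big(\frac{u(x)^2}{2\kappa}\Big).$$

Thus $\ln\Phi(x)\sim x$ as $\kappa x\to0$, and $\ln\Phi(x)\sim\ln^2(\kappa x)/(2\kappa)$ as $\kappa x\to\infty$. Differentiation gives $(\ln\Phi)'(x)=e^{-u(x)}$, which is decreasing. Therefore, for $x,y\ge0$,
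$$\Phi(x+y)\le\Phi(x)\exp\big(ye^{-u(x)}\big)\le e^y\,\Phi(x).\tag{2}$$

**Lemma 2** *For $x\ge0$, let*
$$\phi(x)=\sup\Big\{\prod_{j\ge1}(1+c_j)\;:\;c_j\ge0,\ \sum_{j\ge1}\gamma^{-j}c_j\le x\Big\}.$$

1. *$1\le\phi(x)\le\Phi(x)$.*
2. *$\phi((x+c)/\gamma)\ge(1+c)\phi(x)$ for all $c\ge0$.*
3. *The function $f$ with $f(x)=x\phi(x)$ for $x\ge0$ and $f(x)=0$ for $x<0$ is convex and nondecreasing.*

**Proof** For part 1, let $u=u(x)$ and $\chi(v)=v-1+e^{-v}$, which increases on $[0,\infty)$. The maximum of $\ln(1+c)-e^{-u}\gamma^{-j}c$ over $c\ge0$ is $\chi((u-j\kappa)^+)$. So every feasible sequence satisfies
$$\sum_j\ln(1+c_j)\le e^{-u}x+\frac1\kappa\int_0^u\chi(v)\,dv=\frac{\chi(u)}\kappa+\frac{u^2/2-\chi(u)}\kappa=\frac{u^2}{2\kappa}.$$

For part 2, if $(c_1,c_2,\dots)$ is feasible for $x$, then $(c,c_1,c_2,\dots)$ is feasible for $(x+c)/\gamma$.

For part 3, write $f(x)=\sup_w x\prod_j(1+w_jx)$ on $x\ge0$, where $w$ ranges over the sequences feasible for $1$. Each of these functions is convex, nondecreasing and zero at $0$. ■

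## 4. Transferring Action-values with Recovery

The algorithm, which we call Recovering DQL, receives $W$, $\epsilon\in(0,1]$, $\delta\in(0,1)$ and a split $\epsilon=\tau+\xi$ with $0<\xi\le\tau$. It spends $\tau$ on exploration and leaves $\xi$ for estimation error. Put
$$\epsilon_1=\frac{\xi}{10H},\qquad n=\lceil H/\tau\rceil,\qquad\lambda=\frac{\epsilon_1}{2H}.$$

**Tables.** There are $n+2$ tables of action-values, each with its own state values.

| Table | Initial entries | State values |
|---|---|---|
| trusting, $\hat Q$ | $W$ | $\hat V(s)=\max_a\hat Q(s,a)$ |
| lower, $\underline Q$ | $0$ | $\underline V(s)=\max_a\underline Q(s,a)$ |
| upper, $\overline Q_k$ for $1\le k\le n$ | $H$ | $\overline V_k(s)=\min\{\max_a\overline Q_k(s,a),\ \hat V(s)+k\tau\}$ |

The table $\overline Q_k$ represents the guess that the deficit is at most $k\tau$.

**Updates.** As in DQL, each pair collects samples in batches of $m$ visits, with $m$ given by (5) below. A visit that is not part of an unfinished batch opens a new one if the pair has had no batch, or if some entry of some table has changed since its previous batch opened. Otherwise the sample is discarded.

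When a batch is complete, each table takes the average $z$ of its $m$ samples $r+\gamma v(s')$, where $v$ denotes that table's state values at the time of the sample.

- An entry of $\hat Q$ or $\overline Q_k$ that is at least $z+2\epsilon_1$ is replaced by $z+\epsilon_1$.
- An entry of $\underline Q$ that is at most $z-2\epsilon_1$ is replaced by $z-\epsilon_1$.

**Actions.** Define
$$G(s)=\max\{\hat V(s)-7\epsilon_1H,\ \underline V(s)\}.$$
The *default action* at $s$ is greedy for $\hat Q$ if $G(s)>\underline V(s)$, and greedy for $\underline Q$ otherwise. Ties are broken in a fixed order. The algorithm keeps a mode $\mu\in\{0,\dots,n\}$, initially $0$. In state $s$ it proceeds as follows.

1. With probability $\lambda$, redraw $\mu$ uniformly.
2. If $\mu\ne0$, let $a$ be greedy for $\overline Q_\mu$ and let $c=G(s)-\underline Q(s,a)\ge0$. With probability $\tau/(\tau+c)$, execute $a$. Otherwise set $\mu=0$.
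3. If $\mu=0$, execute the default action.

Excursions are directed by an optimistic table and abandoned at random. The probability in step 2 keeps the expected remaining cost of an excursion at most $\tau$, however far it has already gone.

**Theorem 3** *Let $M$ and $W$ be arbitrary, and let $\iota=\ln\frac{NKH}{\xi\delta}$. With probability at least $1-\delta$, Recovering DQL satisfies both of the following.*

*(a) $V^{\mathcal A_t}(s_t)\ge V_W(s_t)-\epsilon$ on all but $O(dH^8\iota/\xi^4)$ timesteps. If $d=0$, there are no exceptions.*

*(b) For every $b\in[0,H]$ and every stationary policy $\pi$ with $V^\pi\le V_W+b$, we have $V^{\mathcal A_t}(s_t)\ge V^\pi(s_t)-\epsilon$ on all but*
$$O\Big(NK\,\frac{H^{18}\iota}{\tau^4\xi^7}\;\Phi(b/\tau)\Big)\tag{3}$$
*timesteps. In particular, (3) with $b=B$ bounds the number of mistakes.*

The proof is in the Appendix. With $\tau=\xi=\epsilon/2$, part (a) and Lemma 1 give the bound (1), with $d$ in place of $NK-X$. Part (b) then removes the optimality loss, although the algorithm is told neither $\alpha$ nor $B$. Policies with a smaller advantage over $V_W$ are matched at a smaller price.

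With $\xi=\epsilon^2/(2H)$ we have $B/\tau\le B/\epsilon+1$. By (2), the sample complexity is then
$$NK\cdot\Phi(B/\epsilon)\cdot\mathrm{poly}(H,1/\epsilon)\cdot\iota,\tag{4}$$
while exact action-values still lead to no mistakes.

## 5. Lower Bounds

The algorithms in this section may depend on the source task $M_0$ in any way. The bounds therefore cover the transfer of models, policies and samples as well as action-values. They remain valid if $\mathcal F_t$ contains only the observed history.

**Theorem 4** *There is an absolute constant $C$ with the following property. Let $\gamma\ge1/2$, $\epsilon\le1/16$, $40\epsilon\le B\le H/12$, $K\ge3$ and $N\ge5H\ln(1/\epsilon)$. Put $N'=\min\{N,2^H\}$. There are an MDP $M_0$ and targets $M_x$, each differing from $M_0$ at one state-action pair, such that:*

*(a) Suppose that an algorithm makes at most $N'KH^2/(CB^2)$ mistakes on $M_0$ with probability at least $3/4$. Then on some $M_x$, with probability at least $1/4$, it makes at least*
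$$\frac{\epsilon^3}{C}\,N'K\,\Phi(B/\epsilon)-\frac{H^2}\epsilon$$
*mistakes. For a deterministic algorithm this number can be replaced by infinity.*

*(b) The values $Q^*_{M_0}$ have deficit $B$ in every $M_x$. There is also a heuristic that is $0$-weak admissible for $M_0$ with $NK-X=3N$, and $\alpha$-weak admissible for every $M_x$ with $\alpha\le B/H$.*

The factor $\Phi(B/\epsilon)$ in (4) is thus necessary. By part (b), so is the factor $\Phi(\alpha H/\epsilon)$ given by Lemma 1: once $K$ is large, any algorithm that retains (1) meets the hypothesis of part (a).

The second bound describes what is lost by insisting on polynomial recovery.

**Theorem 5** *Let $p\ge1$, $\epsilon\le1/16$, $K\ge3$, $N\ge5H$ and $\Lambda=NKH/\epsilon$. Suppose that $H\ge300(p+4)\ln\Lambda$. There is an MDP $M_0$ with the following property. If an algorithm makes at most $\Lambda^p$ mistakes with probability at least $4/5$ on every MDP of this size, then on $M_0$, with probability at least $1/4$, it makes*
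$$\Omega\Big(\frac{NK}{\epsilon^2(1-\gamma)^3\,p^2\ln^2\Lambda}\Big)$$
*mistakes.*

For fixed $p$ and up to logarithms, this is the lower bound for learning from scratch. Lattimore and Hutter [2012] proved that bound and matched it for MDPs with at most two successors per pair, a class that contains $M_0$. Both theorems are proved in the Appendix.

## 6. Discussion

The results locate the boundary of affordable recovery. Since $\Phi(x)\le e^x$, a deficit of $O(\epsilon\ln(NKH/\epsilon))$ is repaired at polynomial cost. A weak admissible heuristic with $\alpha\approx\epsilon$ can already cost about $e^{H/2}$.

The factor $e^{B/\epsilon}$ resembles the time simulated annealing needs to cross a barrier of height $B$ at temperature $\epsilon$ [Hajek, 1988]. Our hard tasks are combination locks, which Whitehead [1991] used against undirected exploration. Jabbari et al. [2017] obtained bounds exponential in the horizon from a fairness constraint on action probabilities. In Theorem 4 the only requirement is to perform well when the transferred knowledge is correct.

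The analysis has several limitations. The polynomial factor in (3) is large, and we have not optimized it. The lower bounds concern the worst target with a given deficit, so particular targets may be much easier. They also rely on the learner being judged at every timestep. Finally, $V^{\mathcal A_t}$ averages over future coin tosses, so an individual exploratory action can be poor.

## 7. Conclusion

Action-value transfer need not leave a permanent optimality loss, even when nothing is known about the intertask mapping. Directed excursions, abandoned at a rate set by their cost, preserve the benefit of good values and eventually correct bad ones. The worst-case cost of correction is governed by $\Phi(B/\epsilon)$, and no form of transferred knowledge avoids it.

## Appendix

A subscript $t$ on a table refers to the start of timestep $t$. The proofs use the standard inequalities of Azuma–Hoeffding, Pinsker and Ville. The last says that a nonnegative supermartingale $Z_t$ satisfies $\Pr[\sup_tZ_t\ge a]\le E[Z_0]/a$.

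### A.1. Counting Framework

The following lemma replaces the usual escape-event argument [Strehl et al., 2009]. We use it for both the upper and the lower bounds.

Let $e_t\in\{0,1\}$ be $\mathcal F_{t+1}$-measurable, and let $\sigma_t=\min\{k\ge t:e_k=1\}$. The *imminence* of these events is
$$y_t=E[\gamma^{\sigma_t-t}\mid\mathcal F_t],\qquad\text{with }\gamma^\infty=0.$$

**Lemma 6** *With probability at least $1-\delta$, for all $t$,*
$$\sum_{k<t}y_k\le6H\Big(\sum_{k<t}e_k+\ln\frac2\delta\Big).$$

**Proof** Let $p=E[e_t|\mathcal F_t]$ and $q=E[(1-e_t)y_{t+1}|\mathcal F_t]$, so that $y_t=p+\gamma q$. Then
$$E\big[4^{-e_t}(2-y_{t+1})\,\big|\,\mathcal F_t\big]\le2-\tfrac32p-q\le2-y_t-\frac{y_t}{2H}\le(2-y_t)e^{-y_t/(4H)}.$$
Hence $(2-y_t)\prod_{k<t}4^{-e_k}e^{y_k/(4H)}$ is a nonnegative supermartingale with initial value at most $2$. With probability at least $1-\delta$ it stays below $2/\delta$. Take logarithms and use $2-y_t\ge1$. ■

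### A.2. Delayed Updates

This subsection adapts the analysis of DQL by Strehl et al. [2006]. All entries and state values lie in $[0,H]$. Those of the lower table never decrease, and the others never increase.

Each change moves an entry by at least $\epsilon_1$, so there are at most $U=(n+2)NKH/\epsilon_1$ changes in total. Each pair therefore opens at most $U+1$ batches, and at most $U^2$ batch averages are ever formed. Set
$$\delta'=\frac{\delta\epsilon_1}{18},\qquad m=\Big\lceil\frac{H^2}{2\epsilon_1^2}\ln\frac{2U^2}{\delta'}\Big\rceil,\qquad\zeta=\frac{3mH}{\epsilon_1}=O\Big(\frac{H^3\iota}{\epsilon_1^3}\Big).\tag{5}$$

Let $\mathcal E$ be the event that, for every table and every completed batch of a pair $(s,a)$ at times $t_1<\dots<t_m$,
$$\Big|z-\frac1m\sum_i\mathcal Tv_{t_i}(s,a)\Big|\le\epsilon_1.$$
The samples lie in $[0,H]$, so Azuma–Hoeffding and a union bound give $\Pr[\mathcal E]\ge1-\delta'$.

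Call a pair *stale* for a decreasing table if its entry exceeds $\mathcal Tv(s,a)+3\epsilon_1$. Call it stale for the lower table if its entry is below $\mathcal T\underline V(s,a)-3\epsilon_1$.

**Lemma 7** *On $\mathcal E$ the following hold.*

1. *$\underline Q\le\mathcal T\underline V$ at all times.*
2. *$\hat V\ge V_W$ at all times. A pair can be stale for $\hat Q$, or have its $\hat Q$ entry changed, only if $W(s,a)>\mathcal TV_W(s,a)$.*
3. *If $V^\pi\le V_W+k\tau$, then $\overline V_k\ge V^\pi$ at all times.*
4. *For each table and pair, there are at most $\zeta$ timesteps on which the pair is executed while stale or its entry changes.*

**Proof** For a decreasing table, monotonicity gives
$$\mathcal Tv_{t_m}(s,a)-\epsilon_1\le z\le\mathcal Tv_{t_1}(s,a)+\epsilon_1.$$
So a newly written entry is at least $\mathcal Tv_{t_m}(s,a)$, and a completed batch that opened on a stale pair changes the entry. The mirror statements hold for the lower table. They give part 1, since $\underline V$ never decreases.

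Induction over time gives $\hat Q\ge\min\{W,\mathcal TV_W\}$, and so $\hat V\ge V_W$. If an entry of $\hat Q$ is stale or about to change, then $W\ge\hat Q>\mathcal T\hat V\ge\mathcal TV_W$ at that pair. This proves part 2. For part 3, we have $\hat V+k\tau\ge V^\pi$, and the same induction gives $\overline Q_k\ge\mathcal TV^\pi$ and $\overline V_k\ge V^\pi$.

For part 4, consider a period during which the entry is constant. Once the pair is stale, it stays stale for the rest of the period. Its first stale visit belongs to a batch. Otherwise nothing would have changed since the previous batch opened, so that batch would have opened on a stale pair and changed the entry, a contradiction.

If the batch containing this visit leaves the entry unchanged, then the pair was not stale when the batch opened. Some table has therefore changed since then. The next visit after the batch opens another, which changes the entry when it is completed. So the period has at most $2m$ stale visits.

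After $j$ changes the entry has moved by at least $j\epsilon_1$, and staleness requires $j\epsilon_1<H-3\epsilon_1$. Hence at most $H/\epsilon_1$ periods contain stale visits. There are also at most $H/\epsilon_1$ changes. ■

### A.3. Safety and Progress

We first show that excursions cost little. Let $w_t=G_t(s_t)$ if the action at time $t$ is chosen in step 3 of the action rule, and $w_t=\underline Q_t(s_t,a_t)$ if it is chosen in step 2. Call timestep $t$ *broken* if $w_t>\mathcal TG_t(s_t,a_t)$ or $\hat V_{t+1}\ne\hat V_t$.

**Lemma 8** *(Safety) Let $y_t$ be the imminence of broken timesteps. Then, for all $t$,*
$$V^{\mathcal A_t}(s_t)\ge G_t(s_t)-\tau-\epsilon_1H/2-3Hy_t.$$
*On $\mathcal E$, at most $d\zeta$ timesteps are broken.*

**Proof** Let $e_t$ indicate a broken timestep, let $\mu_t$ be the mode before the redraw, and put $\Psi_t=G_t(s_t)-\tau\mathbf 1[\mu_t\ne0]$.

Consider $w_t-\tau\mathbf 1[\mu_{t+1}\ne0]$. If the mode after the redraw is $0$, this equals $G_t(s_t)$. Otherwise its mean is
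$$G_t(s_t)-\frac{\tau}{\tau+c}(c+\tau)=G_t(s_t)-\tau.$$
So its expectation given $\mathcal F_t$ is at least $\Psi_t-\lambda\tau$.

The function $G$ takes values in $[0,H]$ and can decrease only when $\hat V$ changes. Thus $G_{t+1}\ge G_t-He_t$. Also $\mathcal TG_t(s_t,a_t)\ge w_t-He_t$. Together these give
$$E[r_t+\gamma\Psi_{t+1}+2He_t\mid\mathcal F_t]\ge\Psi_t-\lambda\tau.$$
Sum this inequality with discounting from $t$ through $\sigma_t$. Later rewards are nonnegative and $\Psi\le H$, so $V^{\mathcal A_t}(s_t)\ge\Psi_t-\lambda\tau H-3Hy_t$. The first claim follows because $\lambda\tau H\le\epsilon_1H/2$.

Now assume $\mathcal E$. If the action comes from step 2, or is a default action chosen from $\underline Q$, then $w_t=\underline Q_t(s_t,a_t)\le\mathcal TG_t(s_t,a_t)$ by Lemma 7(1). If it is a default action chosen from $\hat Q$ and is not stale for $\hat Q$, then at this pair
$$w_t\le\mathcal T\hat V_t+3\epsilon_1-7\epsilon_1H=\mathcal T(\hat V_t-7\epsilon_1H)-4\epsilon_1\le\mathcal TG_t.$$
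Moreover, $\hat V$ changes only when a maximal entry of $\hat Q$ changes.

A broken timestep therefore executes a pair that is greedy for $\hat Q$ and whose $\hat Q$ entry is stale or changes. Such a pair has $W(s,a)\ge\hat V(s)\ge V_W(s)$, so it is misleading by Lemma 7(2). Lemma 7(4) gives the count. ■

Next we show that excursions find what is concealed. Call a timestep *informative* if it executes a pair that is stale for some table, or if it changes some entry.

**Lemma 9** *(Progress) Let $y'_t$ be the imminence of informative timesteps. If $\overline V_{k,t}(s_t)-G_t(s_t)\ge9\epsilon_1H$, then*
$$y'_t\ge\frac{\epsilon_1^4}{32H^3n^3\,\Phi(k)}.$$

**Proof** Freeze the tables at time $t$. The action rule then defines a Markov chain on states and modes. Let $h(s,\mu)=E[\gamma^\sigma]$, where the chain starts at $(s,\mu)$ just after the redraw, and $\sigma$ counts the steps before a stale pair is first executed. The algorithm agrees with this chain through its first informative timestep. With $\lambda'=\lambda/(n+1)$, we obtain
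$$y'_t\ge\lambda'h(s_t,k).\tag{6}$$

We use the following comparison twice. Suppose that at each state either $F(s)\le F'(s)$, or
$$F(s)\le\beta\,E[F(s')]\quad\text{and}\quad F'(s)\ge\beta\,E[F'(s')]$$
for some $\beta\in[0,\gamma]$ and some law of $s'$. Then $\max(F-F')^+\le\gamma\max(F-F')^+$, so $F\le F'$.

*Step 1: the function $g=G-\underline V$ satisfies $h(s,0)\ge g(s)/H$.*

Suppose that $g(s)>0$, so the default action $a$ is greedy for $\hat Q$. If $(s,a)$ is stale, then $h(s,0)=1$. Otherwise $h(s,0)\ge\gamma(1-\lambda)E[h(s',0)]$, where $s'\sim T(\cdot|s,a)$, and
$$\begin{aligned}
g(s)&\le\hat Q(s,a)-\underline Q(s,a)-7\epsilon_1H\\
&\le\gamma E[\hat V(s')-7\epsilon_1H-\underline V(s')]-\epsilon_1\\
&\le\gamma(1-\lambda)E[g(s')].
\end{aligned}$$
The last line uses $\lambda g\le\epsilon_1$. The comparison proves the claim.

*Step 2: the function $x(s)=(\overline V_k(s)-G(s)-8\epsilon_1H)/\tau$ satisfies*
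$$h(s,k)\ge\rho\,\frac{f(x(s))}{f(k)},\qquad\rho=\frac{\tau\lambda'\epsilon_1}{2H^2}.\tag{7}$$

The definitions of $\overline V_k$ and $G$ give $x(s)\le\min\{k,H/\tau\}$. So the right side of (7) is at most $\rho$, and it vanishes if $x(s)\le0$. Suppose that $x(s)>0$. Let $a$ and $c$ be as in step 2 of the action rule, and let $p=\tau/(\tau+c)\ge\tau/(2H)$.

If $(s,a)$ is stale, then $h(s,k)\ge p\ge\rho$. If $\gamma E[g(s')]>\epsilon_1$, then Step 1 gives $h(s,k)\ge p\gamma\lambda'E[h(s',0)]\ge\rho$.

In the remaining case,
$$\begin{aligned}
\overline V_k(s)-G(s)+c&\le\overline Q_k(s,a)-\underline Q(s,a)\\
&\le\gamma E[\overline V_k(s')-\underline V(s')]+6\epsilon_1\\
&\le\gamma E[\overline V_k(s')-G(s')]+7\epsilon_1.
\end{aligned}$$
Equivalently, $\gamma E[x(s')]\ge x(s)+c/\tau+\epsilon_1/\tau$. Jensen's inequality and Lemma 2 give
$$E[f(x(s'))]\ge\frac{x(s)+\epsilon_1/\tau}{\gamma}\Big(1+\frac c\tau\Big)\phi(x(s))\ge\frac{1+2\lambda}{\gamma p}f(x(s)).$$
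Since $(1-\lambda)(1+2\lambda)\ge1$, we get $f(x(s))\le\gamma p(1-\lambda)E[f(x(s'))]$. On the other hand, $h(s,k)\ge\gamma p(1-\lambda)E[h(s',k)]$. The comparison proves (7).

Finally, $f(x(s_t))\ge x(s_t)\ge\epsilon_1H/\tau$, while $f(k)\le n\Phi(k)$ and $\lambda'\ge\epsilon_1/(4Hn)$. Substituting these into (6) and (7) completes the proof. ■

### A.4. Proof of Theorem 3

**Proof** Apply Lemma 6 with failure probability $\delta/3$ to the informative timesteps. If $d\ge1$, apply it likewise to the broken timesteps. On $\mathcal E$, the number of $t$ with $y_t>\epsilon_1/6$ is then at most
$$\frac{36H}{\epsilon_1}\Big(d\zeta+\ln\frac6\delta\Big)=O\Big(\frac{dH^8\iota}{\xi^4}\Big).$$
If $d=0$, no timestep is broken on $\mathcal E$, so $y_t\le\Pr[\mathcal E^c|\mathcal F_t]$. By Ville's inequality, this martingale ever exceeds $\epsilon_1/6$ with probability at most $6\delta'/\epsilon_1=\delta/3$. In either case these events and $\mathcal E$ hold together with probability at least $1-\delta$.

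Whenever $y_t\le\epsilon_1/6$, Lemma 8 gives
$$V^{\mathcal A_t}(s_t)\ge G_t(s_t)-\tau-\epsilon_1H.\tag{8}$$
Since $G_t\ge V_W-7\epsilon_1H$ and $\xi=10\epsilon_1H$, part (a) follows.

For part (b), let $k=\max\{1,\lceil b/\tau\rceil\}\le n$. If (8) holds but $V^{\mathcal A_t}(s_t)<V^\pi(s_t)-\epsilon$, then $V^\pi(s_t)-G_t(s_t)>9\epsilon_1H$. By Lemma 7(3), Lemma 9 applies at time $t$. Lemmas 6 and 7(4) give $\sum_ty'_t=O(HnNK\zeta)$. The number of such timesteps is therefore
$$O\big(NK\,n^4H^7\iota\,\Phi(k)/\epsilon_1^7\big).$$
Now use $n\le2H/\tau$ and $\Phi(k)\le e\,\Phi(b/\tau)$, which follows from (2). This gives (3), which also dominates the number of timesteps on which (8) fails. ■

### A.5. The Hard Tasks

Let $\gamma\ge1/2$, $\epsilon\le1/16$, $K\ge3$ and $B\le H/12$. A *lock* consists of an integer $L\ge H-1$ with $2L+2\le N$, and costs $c_1=2\epsilon$ and $c_2,\dots,c_L\in[0,1/2]$, such that
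$$\sum_{j=1}^L\gamma^{-j}c_j+6\epsilon\gamma^{-L}\le B.\tag{9}$$

**The source.** Let $q=\min\{L,\lfloor\log_2(N/4)\rfloor\}$. Form a tree from a path of $L-q$ edges followed by a complete binary tree of depth $q$. Its root is the initial state and has height $L$. It has at most $N-2$ nodes and at least $N'/8$ leaves. Add two states $\oplus$ and $\ominus$, as in the lower bounds of Strehl et al. [2009] and Lattimore and Hutter [2012]. The MDP $M_0$ is defined as follows.

- At a node of height $j\ge1$, actions 2 and 3 are *forward* actions. They pay $1/2-c_j$ and lead to the two children, or both to the only child. All other actions pay $1/2$ and lead to the root.
- At a leaf, every action pays $1/2$. Action 1 leads to the root, and action 2 stays at the leaf. The other actions are *probes*, which lead to $\oplus$ or $\ominus$ with probability $1/2$ each.
- Every action pays $1$ at $\oplus$ and $0$ at $\ominus$. It stays there with probability $\gamma$ and otherwise leads to the root.
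- At any remaining state, every action pays $1/2$ and leads to the root.

There are $J\ge N'K/24$ probes. The Bellman equation shows that the optimal value $V_0$ is $H/2\pm\frac1{2(1-\gamma^2)}$ at $\oplus$ and $\ominus$, and $H/2$ elsewhere. A forward action at height $j$ is suboptimal by $c_j$, and all other actions are optimal.

**The targets.** For a probe $x$, the target $M_x$ raises the probability that $x$ leads to $\oplus$ to $1/2+\eta$. Let $\Delta=V^*_{M_x}-V_0\ge0$. This function is continuous in $\eta$ and vanishes at $\eta=0$. At the leaf of $x$ it is at least $\gamma\eta/(1-\gamma^2)$. We can therefore choose $\eta\le3B/H\le1/4$ so that $\max\Delta=B$.

At every other state $\Delta\le\gamma B$, so the maximum is attained at that leaf. Following the path to it gives, by (9),
$$\Delta(\mathrm{root})\ge\gamma^L\Big(B-\sum_j\gamma^{-j}c_j\Big)\ge6\epsilon.$$
At $\oplus$ and $\ominus$ we have $\Delta=\frac\gamma{1+\gamma}\Delta(\mathrm{root})$. Elsewhere $\Delta\ge\gamma\Delta(\mathrm{root})$. Hence
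$$V_0+2\epsilon\le V^*_{M_x}\le V_0+B.\tag{10}$$

A *descent* is a run of $L$ consecutive forward actions from the root. Put
$$\theta_j=\gamma+\frac{c_j}\epsilon,\qquad\Theta_j=\prod_{l=2}^j\theta_l,\qquad\omega=\frac1{\max\{1,\theta_2,\dots,\theta_L\}}.$$

**Lemma 10** *Run any algorithm on $M_0$, and let $i\ge0$ be an integer. For each $t$, the probability that a descent containing at most $i$ mistakes starts at time $t$ is at most $\omega^{-i}/\Theta_L$.*

**Proof** Let $\ell_t=V_0(s_t)-V^{\mathcal A_t}(s_t)\ge0$, and let $I_t$ indicate a forward action. At height $j$,
$$\ell_t\ge E[I_t(c_j+\gamma\ell_{t+1})\mid\mathcal F_t].\tag{11}$$
When $s_t$ has height $j\ge1$, let $Z_t=0$ unless the next $j$ actions are all forward. In that case let $Z_t=\omega^r$, where $r$ is the number of mistakes among these $j$ timesteps. We show by induction on $j$ that
$$E[Z_t|\mathcal F_t]\le\frac{\min\{\ell_t/\epsilon,1\}}{\Theta_j}.$$

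For $j=1$ this follows from (11), since $c_1\ge\epsilon$. Let $j\ge2$. If $\ell_t>\epsilon$, then $E[Z_t|\mathcal F_t]\le\omega/\Theta_{j-1}\le1/\Theta_j$. If $\ell_t\le\epsilon$, use the inequality
$$\min\{\ell/\epsilon,1\}\le\frac{c_j+\gamma\ell}{c_j+\gamma\epsilon}\qquad(\ell\ge0).$$
With the induction hypothesis and (11), it gives $E[Z_t|\mathcal F_t]\le\ell_t/(\epsilon\theta_j\Theta_{j-1})$, as required. Markov's inequality at $j=L$ proves the lemma. ■

**Lemma 11** *Let $\nu=H^2/(900B^2)$. Suppose that an algorithm makes at most $(i+1)J\nu/16$ mistakes on $M_0$ with probability at least $3/4$. Then on some $M_x$, with probability at least $1/4$, it makes at least*
$$\nu\Big(\frac{J\,\Theta_L\,\omega^i}{128}-\frac{11H^2}\epsilon\Big)$$
*mistakes. If $i=0$ and the algorithm is deterministic, this number can be replaced by infinity.*

**Proof** Consider the first $t_0=\lfloor J\nu\Theta_L\omega^i/128\rfloor$ timesteps in $M_0$. Every execution of a probe is preceded by its own descent, and descents are disjoint in time.

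With probability at least $3/4$, at most $J\nu/16$ descents contain more than $i$ mistakes. By Lemma 10 and Markov's inequality, with probability at least $7/8$ at most $J\nu/16$ other descents start in this period. So with probability at least $5/8$, at most $J/8$ probes are executed $\nu$ or more times. By averaging, there is a probe $x$ such that the event
$$\mathcal G=\{x\text{ is executed fewer than }\nu\text{ times in the first }t_0\text{ timesteps}\}$$
has probability at least $\frac58\cdot\frac78>\frac12$ in $M_0$.

Stop the process after $t_0$ timesteps, or when $x$ is chosen for the $\lceil\nu\rceil$-th time and before the outcome is seen. The stopped history determines $\mathcal G$ and contains fewer than $\nu$ outcomes of $x$. Each outcome contributes relative entropy $-\frac12\ln(1-4\eta^2)\le3\eta^2$ between $M_0$ and $M_x$. By the chain rule the total is at most $3\eta^2\nu\le0.03$. Pinsker's inequality shows that $\mathcal G$ has probability at least $3/8$ in $M_x$.

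In $M_x$, let $y_t$ be the imminence of executing $x$. We have $\mathcal TV_0(s,a)\le V_0(s)$ at every pair except $x$. From the next execution of $x$ onward, the expected return is at most $V_0+B$. Therefore
$$V^{\mathcal A_t}(s_t)\le V_0(s_t)+By_t.$$
By (10), timestep $t$ is a mistake unless $y_t\ge\epsilon/B$. Apply Lemma 6 with $\delta=1/8$ and intersect with $\mathcal G$. With probability at least $1/4$, the number of mistakes is at least
$$t_0-6HB(\nu+3)/\epsilon.$$
The stated bound follows from $B\le H/12$ and $\nu\ge0.16$.

A deterministic algorithm that moves forward at height 1 has $\ell_t\ge2\epsilon$, so each of its descents contains a mistake. With $i=0$, the argument then works for every $t_0$. Some $x$ serves for arbitrarily large $t_0$, which proves the last claim. ■

### A.6. Proof of Theorem 4

**Proof** Let $u\ge0$ solve
$$\frac{(u-1)e^u+1}\kappa+40e^u=\frac B\epsilon.\tag{12}$$
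Take $L=\lceil(u+1)/\kappa\rceil$ and $c_j=\epsilon(e^u\gamma^j-1)^+$ for $j\ge2$.

We check that this is a lock. If $u\le2$, then $\epsilon e^u\le e^2/16\le1/2$. If $u>2$, then (12) gives $\epsilon e^u\le\kappa B\le1/6$. So in both cases $e^u\le1/(2\epsilon)$, the costs are at most $1/2$, and $H-1\le L\le2H\ln(1/\epsilon)$. In particular $2L+2\le N$. Comparing a sum with an integral gives
$$\sum_{j\ge2}\gamma^{-j}c_j\le\epsilon\,\frac{(u-1)e^u+1}\kappa.$$
Also $c_1/\gamma\le4\epsilon$ and $\gamma^{-L}\le6e^u$. Hence (9) follows from (12).

Since $\theta_j\ge\gamma(1+c_j/\epsilon)$,
$$\Theta_L\ge\gamma^L\exp\Big(\sum_{j\ge2}(u-j\kappa)^+\Big)\ge\frac{e^{-3u}}6\exp\Big(\frac{u^2}{2\kappa}\Big)\ge e^{-40}\epsilon^3\,\Phi(B/\epsilon).$$
The last step uses $e^{-u}\ge2\epsilon$, together with (2) and (12). Lemma 11 with $i=0$ proves part (a).

For part (b), let $W=Q^*_{M_0}$. In $M_x$ we have $\mathcal TV_0\ge W$. So $V_W=V_0$, and the deficit is $\max\Delta=B$.

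Next let $W'$ equal $H$ on actions 1, 2 and 3, and $0$ on the others. In $M_0$, action 1 is optimal everywhere and $V_0>0$. Thus $\alpha=0$ and $NK-X=3N$. In $M_x$, one of the first three actions is optimal at every state that is not a leaf. At a leaf, action 2 is suboptimal by $(1-\gamma)\Delta\le B/H$. ■

### A.7. Proof of Theorem 5

**Proof** Let $z=2(p+4)\ln\Lambda$, so that $1\le z\le H/150$. This implies $\gamma\ge1/2$ and $N'=N$. Take
$$B=200z\epsilon\le H/12,\qquad L=\lceil H\rceil+1,\qquad c_j=\epsilon\big(e^{z/(L-1)}-\gamma\big)\quad(j\ge2).$$
Then $0\le c_j\le\epsilon\big(\frac{2z}{L-1}+\frac1H\big)\le3\epsilon$ for $j\ge2$, and $\gamma^{-L}\le16$. The left side of (9) is at most $16\epsilon(2z+9.5)\le B$, and $2L+2\le5H\le N$. So this is a lock.

Here $\Theta_L=e^z$ and $\omega=e^{-z/(L-1)}$. With $i=\lfloor(L-1)/2\rfloor$, we have $i+1\ge H/2$ and $\Theta_L\omega^i\ge e^{z/2}=\Lambda^{p+4}$.

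Since $\nu\ge0.16$, $\Lambda\ge960$ and $11H^2/\epsilon\le\Lambda^2$, the conclusion of Lemma 11 would give more than $\Lambda^p$ mistakes on some $M_x$ with probability at least $1/4$. This contradicts the assumption on the algorithm, so the hypothesis of that lemma fails. With probability more than $1/4$, the number of mistakes on $M_0$ therefore exceeds
$$\frac{(i+1)J\nu}{16}=\Omega\Big(\frac{NKH^3}{z^2\epsilon^2}\Big).\qquad■$$
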